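# Prescribed Collapse Schedules Are Locally Optimal for the Deep Unconstrained Features Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Súkeník, Mondelli and Lampert proved that, for two classes, the global minimizers of the deep unconstrained features model (DUFM) exhibit deep neural collapse. We study how far this extends to local minimizers. We show that a local minimizer that classifies correctly and has collapsed input features is globally optimal. Without the assumption on the input features, collapse can be postponed and divided into stages. Fix $k$, take a large depth $L$, and choose any $k$ layers whose spacing is proportional to $L$. We construct a local minimizer in which the two classes alternate along an arc in $2^k+1$ clusters, and the arc is folded in half at exactly the chosen layers. It classifies correctly, exists at every width of at least three, and is protected by a loss barrier independent of the width. With $n=2^k$ samples per class, this gives at least $c_nL^{\log_2 n}$ inequivalent spurious local minima. A second example shows that, from depth four on, within-class collapse can fail in every layer, including the last.

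## 1 Introduction

Neural collapse [1] describes the last layer of a well-trained classifier: the features of each class concentrate at one point, and these points form a symmetric frame aligned with the weights. Experiments show that collapse also reaches earlier layers and sets in progressively with depth [2, 3]. Súkeník, Mondelli and Lampert [4] introduced the DUFM to study this deep neural collapse (DNC). For binary classification, they proved that DNC is globally optimal at every depth.

For the single-layer model, more is known: at sufficient width, every local minimizer is global [5, 6]. The experiments in [4] suggest a similar picture in the deep model. Gradient descent stalls in narrow networks, but reliably finds the collapsed optimum in wide ones. The proof in [4] does not settle the matter. It obtains within-class collapse by replacing each sample with the best sample of its class, which is not a local operation.

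We show that this step is exactly where the result stops extending.

- **The other steps extend.** A correctly classifying local minimizer with collapsed input features is a global minimizer (Theorem 7).
- **Within-class collapse does not.** At a local minimizer, the classes can stay interleaved in arbitrarily many clusters through 99% of the layers, and the layers at which clusters merge can be prescribed (Theorem 4).
- **There are many such minima.** Their number admits no polynomial bound in the depth whose degree is independent of the sample size (Corollary 5).
- **The last layer can fail too.** Four layers and two samples per class suffice (Theorem 6).

None of these minima can be removed by adding neurons. The main tool extends the two-column analysis of [4] to two pairs of columns. If two layers reverse the orientation of one pair relative to the other, the fractions of area retained by the two pairs sum to at most one.

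## 2 Related work

The unconstrained features model is due to [7, 8], and its benign landscape is established in [5, 6]. A two-layer non-linear version appears in [9], and arbitrary depth is treated in [4]. With more classes, low-rank solutions can outperform DNC [10]. The competition between such solutions and DNC under the cross-entropy loss is studied in [11, 12]. These failures concern the geometry of the class means. In fact, [10] proves that last-layer within-class collapse holds at every global minimizer. Our examples break within-class collapse itself, in the setting where DNC is globally optimal.

Sufficiently wide networks have no spurious valleys without regularization [13, 14], and the same holds for two-layer ReLU networks with weight decay [15]. A spurious local minimum that persists under arbitrary overparameterization is constructed in [16] for a shallow teacher–student problem. Here, the inputs are themselves free variables, and we obtain barriers that are uniform in the width.

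We use three ideas from elsewhere. Repeated folding is a standard device in the theory of expressivity [17, 18]. Jacot [19] identified the logarithmic change of volume as the first correction to the weight-decay cost at large depth. The reduction to bounded width by Carathéodory's theorem is from [20].

## 3 Preliminaries

**Notation.** There are two classes with $n$ samples each, and $Y=I_2\otimes\mathbf 1_n^T$. The features are $H_1\in\mathbb R^{d_1\times 2n}$, $H_2=W_1H_1$ and $H_{l+1}=W_l\sigma(H_l)$ for $l\ge2$, where $\sigma$ is the ReLU and $H_l$ has $d_l$ rows. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The wedge product $x\wedge x'$ has coordinates $x_\nu x'_{\nu'}-x_{\nu'}x'_\nu$ for $\nu<\nu'$. Its norm is the area of the parallelogram spanned by $x$ and $x'$.

**Definition 1 (deep neural collapse).** A layer has DNC1 if its features are constant on each class. It has DNC2 if the class means are orthogonal and of equal norm. It has DNC3 if each non-zero row of $W_l$ is collinear with a class mean of $\sigma(H_l)$.

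**Definition 2 (DUFM).** For $\theta=(H_1,W_1,\dots,W_L)$ and positive regularization parameters, the $L$-DUFM objective is
$$
\mathcal L(\theta)=\frac1{4n}\|W_L\sigma(H_L)-Y\|_F^2+\sum_{l=1}^L\frac{\lambda_l}2\|W_l\|_F^2+\frac{\lambda_H}2\|H_1\|_F^2 .
$$
We denote its minimum by $\mathcal L_{\rm opt}$ and set $\rho=(L+1)(n\lambda_H\lambda_1\cdots\lambda_L)^{1/(L+1)}$.

Theorem 3 of [4] concerns widths $d_l\ge2$ and the regime
$$
n\lambda_H\lambda_1\cdots\lambda_L<\frac{(L-1)^{L-1}}{2^{L+1}L^{2L}}. \tag{1}
$$
It shows that every global minimizer is non-zero, has DNC1 in all layers, and has DNC2 on $\sigma(H_l)$ and DNC3 for $l\ge2$.

**Definition 3 (trap).** A *$\delta$-trap with center $\theta^*$* is an open set containing $\theta^*$ such that $\mathcal L\ge\mathcal L(\theta^*)$ on the set and $\mathcal L\ge(1+\delta)\mathcal L(\theta^*)$ on its boundary.

The center is a local minimizer. A continuous trajectory with non-increasing loss that starts near the center never leaves the trap.

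## 4 Local optimality without collapse

Let $m=2^k$. Let $\Phi\in(\pi/2,\pi)$ be the unique maximizer of $\sin(\Phi/m)\sin\Phi$ on $(0,\pi)$, and put $\varphi=\Phi/m$. Define
$$
a(t)=(\cos t\varphi,\sin t\varphi),\qquad t_j(i)=\operatorname{dist}(i,2^{k-j+1}\mathbb Z),\qquad E=\log\frac{m}{\sin\varphi\,\sin\Phi}.
$$
The points $a(t_j(i))$, $0\le i\le m$, form a regular arc that has been folded in half $j$ times. They take $2^{k-j}+1$ distinct values. Since $\Phi\sin\Phi<2$, we have $E>\log(m^2/2)$.

When $m$ divides $n$, we split the samples into *groups* $0,\dots,m$. Even groups belong to the first class and odd groups to the second. Groups $0$ and $m$ have $n/m$ samples, and the others have $2n/m$.

**Theorem 4.** *For every $k\ge1$ and $\kappa,\varepsilon>0$, there is $L_0$ with the following property. Suppose that $L\ge L_0$, that $m$ divides $n$, that all widths are at least $3$, and that $\rho\le1/(16L^2)$. Choose any layers*
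$$
2=\ell_0<\ell_1<\dots<\ell_k<\ell_{k+1}=L,\qquad \ell_{j+1}-\ell_j\ge\kappa L .
$$
*Then the $L$-DUFM has an $\frac{m}{nL^2}$-trap, with center $\theta^*$, such that:*

1. *Every point of the trap classifies all samples correctly and violates DNC1 in every layer $l<\ell_k$.*
2. *For $0\le j<k$ and $\ell_j<l<\ell_{j+1}$, the columns of $\sigma(H_l^*)$ in group $i$ lie within $\varepsilon\|T_l\|_F$ of $T_l\,a(t_j(i))$. Here, $T_l$ is an injective linear map whose condition number is bounded in terms of $k$ and $\kappa$.*
3. *The loss satisfies $\big|(L+1)\log(\mathcal L(\theta^*)/\mathcal L_{\rm opt})-E\big|\le\varepsilon$.*

In words, the classes alternate along an elliptical arc until layer $\ell_1$, and the arc is folded at each prescribed layer. With $n=m$ and $\ell_1\ge0.99L$, no cluster contains more than two samples in 99% of the layers.

**Corollary 5.** *Let $n=2^k$ with $k\ge1$, let $L$ be sufficiently large, and take the widths and $\rho$ as in Theorem 4. Then there are at least $c_nL^{\log_2n}$ traps with spurious, correctly classifying centers, where $c_n>0$. No center lies in another of these traps, and no two centers are related by permutations of neurons or samples.*

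The next example covers small depths and reaches the last layer.

**Theorem 6.** *There are absolute constants $\rho_0,\delta_0>0$ with the following property. Let $L\ge4$, let $n$ be even, let all widths be at least $3$, and let $\rho\le\rho_0$. Then the $L$-DUFM has a $\frac{\delta_0}{nL}$-trap in which every point classifies correctly and violates DNC1 in every layer $1,\dots,L$.*

Conversely, a failure of DNC1 is the only way in which a correctly classifying local minimizer can be spurious.

**Theorem 7.** *Let $L\ge2$, and let all widths be at least $2$. Suppose that a local minimizer classifies all samples correctly, without ties, and has DNC1 on $H_1$. Then it has DNC2 on $\sigma(H_l)$ and DNC3 for all $l\ge2$. Under (1), it is a global minimizer, and*
$$
\mathcal L_{\rm opt}=\min_{y\ge0}\ \tfrac12(1-y)^2+\rho\,y^{2/(L+1)}. \tag{2}
$$

In particular, $n=2$ is the smallest sample size at which Theorem 6 can hold.

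### 4.1 Proof sketch for Theorem 4

We state the lemmas here and give all proofs in Appendix A.

**Step 1: Reduction to areas along a chain.** A *chain* is a sequence $h=(h_0,\dots,h_m)$ of vectors. Its *segments* are the pairs $(h_{i-1},h_i)$. Put
$$
\|h\|^2=\frac1m\sum_{i=1}^m\big(|h_{i-1}|^2+|h_i|^2\big),\qquad \Psi(h)=\frac1m\sum_{i=1}^m\log|h_{i-1}\wedge h_i| .
$$
Take one sample from each group. This gives an input chain $h$, an output chain $y$, and a chain $y^*$ of alternating labels. Define
$$
\mathcal L_{\rm ch}=\tfrac14\|y-y^*\|^2+\sum_l\tfrac{\lambda_l}2\|W_l\|_F^2+\tfrac{n\lambda_H}2\|h\|^2,\qquad
\mathcal C=\frac{\|h\|^2}2\prod_l\frac{\|W_l\|_F^2}2 .
$$
By the AM–GM inequality,
$$
\mathcal L_{\rm ch}\ge\tfrac14\|y-y^*\|^2+\rho\,\mathcal C^{1/(L+1)}. \tag{3}
$$
Equality is reached by a rescaling of the factors that preserves $y$ and $\mathcal C$.

**Lemma 8.** *Let $\mathcal U$ be a non-empty closed set of parameters $(h,W_1,\dots,W_L)$, defined by finitely many continuous inequalities. Let $\mathcal L_*$ be the minimum of $\mathcal L_{\rm ch}$ on $\mathcal U$. Suppose that all the inequalities are strict at every point of $\mathcal U$ with $\mathcal L_{\rm ch}<(1+\delta)\mathcal L_*$. Then the DUFM has a $\frac{\delta m}{2n}$-trap, whose center is obtained by copying a minimizing chain within each group.*

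From now on, we normalize $\|h\|^2=\|W_l\|_F^2=2$ and keep the symbol $y$ for the output before normalization. Let $z^l$ and $x^l=\sigma(z^l)$ be the normalized chains in layer $l$, and let $x^{L+1}=y/\sqrt{\mathcal C}$. With $\Delta_l=\Psi(x^l)-\Psi(x^{l+1})$, we have
$$
\log\mathcal C=\Psi(y)-\Psi(x^3)+\sum_{l=3}^L\Delta_l. \tag{4}
$$
Each $\Delta_l$ is non-negative by the following quantitative form of Lemma 6 of [4].

**Lemma 9.** *Let $x,x'$ be linearly independent with $\langle x,x'\rangle\ge0$. Let $\Gamma$ be their Gram matrix and $P$ the projection onto their span. Given $w$, let $\tilde w$ be the vector in this span with $\tilde w^Tx=\sigma(w^Tx)$ and $\tilde w^Tx'=\sigma(w^Tx')$. Then*
$$
|w|^2-|\tilde w|^2=|w-\tilde w|^2+\frac{2\langle x,x'\rangle}{\det\Gamma}\,\sigma\big(-(w^Tx)(w^Tx')\big). \tag{5}
$$
*Suppose that $\|W\|_F^2\le2$ and that $\sigma(W\cdot)$ multiplies the area of the pair by $e^{-\Delta}$. Then $\Delta\ge0$, and the sum of (5) over the rows of $W$ is at most $2\Delta$. For small $\Delta$, the new Gram matrix lies between $e^{-2\sqrt\Delta}\Gamma$ and $e^{2\sqrt\Delta}\Gamma$, and $W^TW=P+O(\sqrt\Delta)$.*

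We use two consequences.

- Taking $W=P$ shows that the ReLU cannot increase the area of a pair with non-negative inner product. It preserves the area only if both vectors are non-negative.
- If a layer preserves all segment areas of a non-negative chain, then that chain is planar.

**Step 2: The price of a fold.** Fix a large constant $R$. Let $\mathcal K_j$ be the compact set of entrywise non-negative Gram matrices of chains $(T\,a(t_j(i)))_i$, where $T$ has singular values in $[1/R,R]$. Below, $\eta>0$ is sufficiently small in terms of $m$ and $R$.

A *$j$-crease* is an index that is an odd multiple of $2^{k-j}$. Each $j$-crease is the midpoint of an interval between consecutive multiples of $2^{k-j+1}$. Reflection about the crease pairs up the segments of this interval, and we call paired segments *$j$-mirrored*. The *cosine* of two segments is the cosine of the angle between their wedge products.

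**Lemma 10.** *Let $1\le j\le k$, and let $x$ be a non-negative chain whose Gram matrix is within $\eta$ of $\mathcal K_{j-1}$. Let $z=W'\sigma(Wx)$, where $\|W\|_F^2,\|W'\|_F^2\le2$. Suppose that two $j$-mirrored segments of $z$ have cosine at most $-2/3$. Then the ratios $r,r'$ of their areas to the corresponding areas in $x$ satisfy*
$$
r+r'\le1 .
$$
*Suppose, in addition, that $x$ is planar, that the two segments meet at a crease $i$, and that $r=r'=1/2$. Let $u=x_i/|x_i|$, and let $v$ be a unit normal to $u$ in the plane. Then the non-zero rows of $W$ have exactly the three directions $u,v,-v$. Moreover, for $\alpha\ge0$, the two layers act as*
$$
\alpha u+\beta v\longmapsto\alpha u'+\tfrac12\sigma(\beta)\,v'_++\tfrac12\sigma(-\beta)\,v'_-, \tag{6}
$$
*where $u',v'_\pm$ are unit vectors and $v'_\pm\perp u'$.*

Thus, each fold contributes at least $\log2$ to (4). The first layers require a separate estimate, as the input chain is free. Let $A\in\mathbb R^{2\times2}$ have as its rows the inward unit normals of the cone spanned by $a(0)$ and $a(m)$.

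**Lemma 11.** *Let $\|h\|^2=2$, let $\|W_1\|_F^2,\|W_2\|_F^2\le2$, and put $z=W_2\sigma(W_1h)$. Suppose that the Gram matrices of $h$ and $z$ are within $\eta$ of those of $(a(i))_i$ and $(Aa(i))_i$, respectively. Then*
$$
\Psi(z)\le\log(\sin\varphi\,\sin\Phi),
$$
*with equality only if both distances are zero.*

There are order $L$ layers between two folds, so small distortions could accumulate. The next lemma bounds the non-linear distortion by the area loss itself, rather than by its square root. Let $\Pi(G)$ be the projection onto the top two eigenvectors of $G$.

**Lemma 12.** *Let $j<k$, and let $x$ be a non-negative chain whose Gram matrix $G$ is within $\eta$ of $\mathcal K_j$. Suppose that $\|W\|_F^2\le2$ and that $\Delta=\Psi(x)-\Psi(\sigma(Wx))$ is small. Then the Gram matrix $G'$ of $\sigma(Wx)$ is within $O(\Delta)$ of a rank-two matrix, and $\Pi(G')=\Pi(G)+O(\Delta)$. The constants depend only on $m$ and $R$.*

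**Step 3: The trap.** Let $\mathcal U$ be the set of chain parameters that satisfy the following conditions.

- **(U1)** The chains $h$ and $z^3$ satisfy the hypotheses of Lemma 11.
- **(U2)** For $0\le j<k$ and $\ell_j<l<\ell_{j+1}$, the Gram matrix of $x^l$ is within $\eta$ of $\mathcal K_j$.
- **(U3)** For $1\le j\le k$, consecutive points of $z^{\ell_j+1}$ have non-negative inner product, and its $j$-mirrored segments have cosine at most $-2/3$.
- **(U4)** $\|y-y^*\|\le1/L$.

**Lemma 13.** *There are $C_0,R,\eta$, depending only on $k$ and $\kappa$, such that the following holds for large $L$, uniformly over the widths and the schedules.*

1. *Some point of $\mathcal U$ has $y=y^*$ and $\log\mathcal C\le E+C_0/L$.*
2. *Every point of $\mathcal U$ has $\log\mathcal C\ge E-O(1/L)$.*
3. *Every point of $\mathcal U$ with $\log\mathcal C\le E+(C_0+3)/L$ satisfies (U1)–(U3) strictly. At such points, the distances in (U2) tend to zero as $L\to\infty$.*

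Hence, low-loss points cannot reach the boundary of $\mathcal U$, and Lemma 8 produces the trap.

## 5 Conclusion

In the binary DUFM, correct classification and collapsed input features turn local optimality into global optimality. Local optimality alone does not force within-class collapse at any width, and it is compatible with many different schedules of progressive collapse. A convergence theorem for gradient methods in this model must therefore use information about the initialization, or allow the loss to increase.

Our barriers are shallow, and we do not claim that random initialization finds the traps. The threshold $L_0$ comes from a compactness argument and is not explicit. It remains open *(i)* whether folds can be placed at bounded spacing, which would give exponentially many traps, and *(ii)* whether correctly classifying spurious traps exist at all large widths for $L\in\{2,3\}$.

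## Appendix A: Proofs

All implicit constants are independent of the widths. Auxiliary notation is local to each proof.

### A.1 Proof of Lemma 8

Choose $2n/m$ chains of samples that use each sample of an interior group once and each sample of an end group twice. Then $\mathcal L$ is the average of their chain objectives.

The minimum $\mathcal L_*$ is attained by coercivity. Let $\mathcal T$ consist of the parameters for which all chosen chains lie in $\mathcal U$ and have objective below $(1+\delta)\mathcal L_*$. By hypothesis, $\mathcal T$ is open. On its closure, every chain has objective at least $\mathcal L_*$. On its boundary, some chain has objective at least $(1+\delta)\mathcal L_*$. Averaging proves the claim. ∎

### A.2 Proof of Lemma 9

Let $z=(w^Tx,w^Tx')^T$. Then $\langle\tilde w,w-\tilde w\rangle=-\sigma(z)^T\Gamma^{-1}\sigma(-z)$. Only the off-diagonal entries of $\Gamma^{-1}$ contribute, which gives (5).

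Let $\tilde W$ have the rows $\tilde w$, and let $\mu_1,\mu_2$ be its squared singular values on the span. Then $\mu_1\mu_2=e^{-2\Delta}$ and
$$
2e^{-\Delta}\le\mu_1+\mu_2\le\|W\|_F^2\le2 .
$$
Hence, $\Delta\ge0$, the sum of (5) is at most $2\Delta$, and $|\mu_i-1|\le\sqrt{1-\mu_1\mu_2}\le\sqrt{2\Delta}$. The remaining claims follow from this and $\|W-\tilde W\|_F^2\le2\Delta$. For a layer without ReLU, the same argument applies with $\tilde W=WP$. ∎

### A.3 Proof of Lemma 10

For a matrix $M$, let $\Lambda^2M$ be the map $x\wedge x'\mapsto Mx\wedge Mx'$. If $M$ has singular values $s_1\ge s_2\ge\cdots$, then the two largest singular values of $\Lambda^2M$ are $s_1s_2$ and $s_1s_3$. Thus, on any subspace $S$ of dimension at most two,
$$
\|\Lambda^2M|_S\|_F^2\le s_1^2(s_2^2+s_3^2)\le(\|M\|_F^2/2)^2. \tag{7}
$$

**The second layer.** Let $\omega_0,\omega_0'$ be the unit wedge products of the two segments in $x$. For small $\eta$, we have $|\omega_0-\omega_0'|\le1$. Let $\omega,\omega'$ be their wedge products in $\sigma(Wx)$, divided by the input areas. Let $\hat\omega,\hat\omega'$ be their unit wedge products in $z$, and put $c=\langle\hat\omega,\hat\omega'\rangle$. By (7),
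$$
r+r'=\big\langle\Lambda^2W',\ \hat\omega\omega^T+\hat\omega'\omega'^T\big\rangle\le\sqrt Q,\qquad Q:=|\omega|^2+|\omega'|^2+2c\langle\omega,\omega'\rangle .
$$
It remains to show that $Q\le1$.

**Exceptional neurons.** Order the endpoints of the two segments along the arc. Call a row $w$ of $W$ *exceptional* if its pre-activations have the strict signs $(+,-,+)$ at three of these points, in order.

The middle one of the three points is a positive combination of the other two, up to an error $O(\sqrt\eta)$, with coefficients bounded above and below. Hence, the two positive pre-activations are $O(\sqrt\eta)|w|$. Every point of the chain is a bounded linear combination of the same two points, up to $O(\sqrt\eta)$. So all pre-activations of $w$ are $O(\sqrt\eta)|w|$.

Let $\mu$ be the sum of $|w|^2$ over the exceptional rows. Deleting them changes the Gram matrix of $\sigma(Wx)$, and therefore $Q$, by $O(\eta\mu)$.

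**The remaining neurons.** If a row is inactive on one of the two segments, replace it by its interpolant $\tilde w$ for the other segment. Keep the other rows, and call the result $\hat W$. By (5), $\|\hat W\|_F^2\le2-\mu$.

Fix one of the two segments. Let $p$ be the pre-activation vector of $\hat W$ at the endpoint nearer to the other segment, and $p'$ the one at the farther endpoint. Consider a neuron $\nu$ that is active somewhere on the fixed segment. Its original activations are $\sigma(p_\nu)$ and $\sigma(p_\nu')$. Moreover, $p_\nu\ge0$, either because the neuron was replaced or because it is not exceptional. For two such neurons, the wedge coordinate is, up to orientation,
$$
p_\nu\sigma(p'_{\nu'})-p_{\nu'}\sigma(p'_\nu)=\sigma(p_\nu p'_{\nu'})-\sigma(p_{\nu'}p'_\nu).
$$
This lies between $0$ and $p_\nu p'_{\nu'}-p_{\nu'}p'_\nu$. The coordinates that involve an inactive neuron vanish.

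Therefore, corresponding coordinates of $\omega$ and $\omega'$ have the form $\tau t$ and $\tau't'$, where
$$
\tau,\tau'\in[0,1],\qquad t=\langle q,\omega_0\rangle,\qquad t'=\langle q,\omega_0'\rangle,
$$
and $q$ is the corresponding row of $\Lambda^2\hat W$, projected onto $\operatorname{span}(\omega_0,\omega_0')$. Their contribution to $Q$ is convex in $(\tau,\tau')$. As $-1\le c\le-1/2$, its value at each corner of the square is at most
$$
\max\{t^2,t'^2,(t-t')^2\}\le|q|^2 .
$$
Summing, applying (7), and restoring the exceptional neurons gives $Q\le(1-\mu/2)^2+O(\eta\mu)\le1$.

**Equality.** The two neighbors of $x_i$ are positive multiples of $g_\pm u\pm v$. Their inner product is non-negative, so $g_+g_-\ge1$ and $g_\pm>0$. Put
$$
b=\sigma(Wu),\qquad \delta_\pm=\sigma(g_\pm Wu\pm Wv)-g_\pm b .
$$
For a row $w$ with $t=w^Tv$, the entries of $\delta_\pm$ are $\pm\tau_\pm t$, where $\tau_\pm\in[0,1]$.

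Let $v'_\pm$ be the direction of the component of $W'\delta_\pm$ orthogonal to $W'b$. Then $\langle v_+',v_-'\rangle=-c$. The column of $M=v'_+\delta_+^T+v'_-\delta_-^T$ belonging to $w$ has squared norm
$$
t^2(\tau_+^2+\tau_-^2+2c\tau_+\tau_-)\le t^2 .
$$
For $t\ne0$, equality requires $\{\tau_+,\tau_-\}=\{0,1\}$. Let $W'_\perp$ be the restriction of $W'$ to $b^\perp$, extended by zero. Then
$$
1=r+r'=|W'b|\,\langle W'_\perp,M\rangle\le\Big(\frac{|W'b|}{|b|}\,\|W'_\perp\|_F\Big)\big(|b|\,|Wv|\big)\le1 .
$$
All four factors must equal $1$, and $W'_\perp=M$.

Since $|b|^2+|Wv|^2=2$, every row of $W$ lies in the plane and has $w^Tu\ge0$. If $t>0$, then $\tau_+=1$, so $\tau_-=0$, which forces $w^Tu=0$. The case $t<0$ is symmetric. Thus, $b,\delta_+,\delta_-$ have disjoint supports, and $W'\delta_\pm=|\delta_\pm|^2v'_\pm$. Finally, $r=r'=1/2$ gives $|\delta_\pm|^2=1/2$, which proves (6). ∎

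### A.4 Proof of Lemma 11

The definition of $\Phi$ gives
$$
f:=-\cot\Phi=\frac{\cot\varphi}m>0. \tag{8}
$$

**A single neuron.** Consider a planar chain close to $(a(i))_i$. Let $\hat h_0,\hat h_m$ be the directions of its ends, and let $\Phi_h>\pi/2$ be the angle between them. For $w$ in the plane, let $\tilde w_i$ be its interpolant on segment $i$. Define
$$
\bar w=\frac1m\sum_i\tilde w_i,\qquad V=\frac{[\hat h_0,\hat h_m]}{\sin\Phi_h},\qquad b(w)=\max\{\sigma(-w^T\hat h_0),\sigma(-w^T\hat h_m)\}.
$$
All points of the chain are non-negative combinations of the ends, so $|\tilde w_i-w|=O(b(w))$. We claim that, for a constant $c>0$,
$$
|V^T\bar w|\le|w|-c\,b(w). \tag{9}
$$

If $w$ is non-negative at both ends, then $\bar w=w$, and (9) follows from $\cos\Phi_h<0$. If it is non-positive at both ends, then $\bar w=0$. By symmetry, it remains to consider the unit vector $w_\psi$ whose value at angle $t$ is $\sin(t-\psi)$, where $0\le\psi\le\Phi_h$.

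First take the regular arc. Then
$$
|V^Tw_\psi|^2=\frac{1-\cos\Phi\,\cos(\Phi-2\psi)}{\sin^2\Phi}.
$$
This function is log-concave on $[0,\Phi]$, because $\cos(\Phi-2\psi)\ge\cos\Phi$ there. Its logarithmic tangent at zero gives $|V^Tw_\psi|\le e^{f\psi}$.

Write $\psi=j\varphi+s$ with $0\le j<m$ and $0\le s\le\varphi$. Then
$$
\bar w=\frac{m-j-1}m\,w_\psi+\frac{\sin(\varphi-s)}{m\sin\varphi}\,w_{j\varphi}.
$$
We have $\sin(\varphi-s)/\sin\varphi\le1-mfs$ and $f\varphi<1/m$. Therefore,
$$
|V^T\bar w|\le\frac{e^{f\psi}}m\big[m-j-1+e^{-fs}(1-mfs)\big]\le e^{f\psi}(1-f\psi).
$$
The last expression is below $1$ for $\psi>0$. The middle expression equals $1$ at zero and has derivative $-f/m$ there.

For every nearby chain, $|V^T\bar w|$ still equals $1$ at $\psi=0$. It is jointly continuous in the chain and $\psi$, and it is smooth for small $\psi\ge0$. Hence, $|V^T\bar w|\le1-c\psi$ uniformly over nearby chains. As $b(w_\psi)=\sin\psi$, this proves (9).

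**Planar inputs.** Take any sequence of configurations for which the two distances in the lemma tend to zero. It suffices to prove the conclusion for all sufficiently late terms.

Decompose $h=h^\parallel+h^\perp$ and $W_1=W^\parallel+W^\perp$ according to $\operatorname{span}(h_0,h_m)$. Put $z^\parallel=W_2\sigma(W^\parallel h^\parallel)$. Both $h^\perp$ and $z-z^\parallel$ tend to zero. Let $w_\nu$ be the rows of $W^\parallel$ and $o_\nu$ the columns of $W_2$, and set
$$
S=\sum_\nu|o_\nu||w_\nu|,\qquad B=\sum_\nu|o_\nu|\,b(w_\nu).
$$

The linear map $F_i=\sum_\nu o_\nu\tilde w_{\nu,i}^T$ sends segment $i$ of $h^\parallel$ to that of $z^\parallel$. Let $\bar F$ be the average of these maps. The differences $F_i-\bar F$ are $O(B)$. They also tend to zero, by the convergence of the Gram matrices. For $J(F)=\det(F^TF)^{1/2}$, a Taylor expansion thus gives
$$
\frac1m\sum_i\log J(F_i)=\log J(\bar F)+o(1)B .
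$$

By (9), the nuclear norm of $\bar FV$ is at most $S-cB$. Hence,
$$
J(\bar F)\le\sin\Phi_h\,(S-cB)^2/4 .
$$
The AM–GM inequality and the concavity of $\log\sin$ give
$$
\Psi(h^\parallel)\le\log(\|h^\parallel\|^2/2)+\log\sin(\Phi_h/m).
$$
Using $S\le\sqrt2\|W^\parallel\|_F\le2$ and the definition of $\Phi$, we obtain
$$
\Psi(z^\parallel)\le\log(\sin\varphi\sin\Phi)-\tfrac12\|h^\perp\|^2-\tfrac12\|W^\perp\|_F^2-(c-o(1))B. \tag{10}
$$

The left side tends to $\log(\sin\varphi\sin\Phi)$, so all the preceding bounds are asymptotically tight. In particular,
$$
B\to0,\qquad \|W^\perp\|_F\to0,\qquad \sum_\nu(|o_\nu|-|w_\nu|)^2\le4-2S\to0 .
$$
Also, $J(\bar FV)\to1$, and $\bar FV$ is the product of $W_2$ and a matrix of squared Frobenius norm at most $2$. Hence, the two largest singular values of $W_2$ tend to $1$.

**Leaving the plane.** We can write $z_i-z_i^\parallel=W_2D_iW^\perp h_i^\perp$, where $D_i$ is diagonal with entries in $[0,1]$. This difference vanishes at the two ends.

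For a small constant $c'>0$, any row with $b(w_\nu)\le c'|w_\nu|$ has pre-activation at least $c'|w_\nu|$ at every interior point. So, at an interior point, we can take $(D_i)_{\nu\nu}=1$ unless
$$
b(w_\nu)>c'|w_\nu|\qquad\text{or}\qquad|(W^\perp h_i^\perp)_\nu|\ge c'|w_\nu| .
$$
By the limits above, the sum of $|o_\nu|^2$ over these rows tends to zero. Thus, $\|W_2(I-D_i)\|_F\to0$.

At the chain $(Aa(i))_i$, the gradient of $\Psi$ with respect to an interior point is $\nabla_i=\frac2mA^{-T}a(i)$. Furthermore,
$$
A^TA=\frac1m\sum_{i=1}^m\big(a(i-1)a(i-1)^T+a(i)a(i)^T\big).
$$
Indeed, both sides have trace $2$ and are diagonal in the basis formed by the bisector of the arc and its normal. The differences of their diagonal entries are $-2\cos\Phi$ and $\frac2m\sin\Phi\cot\varphi$, which agree by (8).

Since the two ends span the plane, it follows that
$$
\frac m2\sum_{0<i<m}\nabla_i\nabla_i^T\preceq\beta^2I\qquad\text{for some }\beta<1 .
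$$
A Taylor expansion and the Cauchy–Schwarz inequality now give
$$
\Psi(z)-\Psi(z^\parallel)\le(\beta+o(1))\,\|W^\perp\|_F\,\|h^\perp\| .
$$
Together with (10), this proves the inequality.

Equality forces $h^\perp=0$ and $B=0$. It also forces equal lengths, equal angles, and $\Phi_h=\Phi$. Finally, all $F_i$ must equal $\bar F$, and $\bar FV$ must be an isometry. These conditions determine the two Gram matrices. ∎

### A.5 Proof of Lemma 12

Each segment has area loss at most $m\Delta$. By Lemma 9, $W^TW=P_i+O(\sqrt\Delta)$ for the projection $P_i$ onto each segment. Hence, the whole chain is within $O(\sqrt\Delta)$ of one plane.

Write its matrix as $X=X_\parallel+X_\perp$, where $X_\parallel$ is the best rank-two approximation. Then $X_\perp=O(\sqrt\Delta)$, and the column space of $X_\parallel$ is within $O(\sqrt\Delta)$ of the range of $P_1$. Since $W(I-P_1)=O(\sqrt\Delta)$, we get $WX_\perp=O(\Delta)$.

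Put $z_i=Wx_i$. Because $j<k$, the arc contains at least two segments within a right angle. So the angle of each segment is bounded away from both $0$ and $\pi/2$. For neighboring indices $i,i'$, (5) then gives
$$
|\sigma(-z_i)|^2=O(\Delta),\qquad\langle\sigma(-z_i),\sigma(z_{i'})\rangle=O(\Delta).
$$
Every $z_t$ is a bounded linear combination of $z_i$ and $z_{i'}$, up to $O(\Delta)$. Thus, $\langle\sigma(-z_i),z_t\rangle=O(\Delta)$ for all $i,t$. Since $\sigma(z)=z+\sigma(-z)$, we conclude that
$$
G'=X_\parallel^TW^TWX_\parallel+O(\Delta).
$$
The main term has the same range as $\Pi(G)$, and its second eigenvalue is bounded below. The claim follows from the Lipschitz continuity of spectral projections in the presence of a spectral gap. ∎

### A.6 Proof of Lemma 13

**Part 1.** Take $h_i=a(i)$, $W_1=A$ and $W_2=I$, padding with zeros when necessary. The ends of the arc are now orthogonal and of equal length. Hence, the arc is symmetric about the direction $u$ of its midpoint. Use identity matrices until the first fold.

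Let $v$ be a unit normal to $u$. At each fold, use
$$
W_{\ell_j-1}=\begin{pmatrix}u^T\\ v^T/\sqrt2\\ -v^T/\sqrt2\end{pmatrix},\qquad
W_{\ell_j}=\begin{pmatrix}1&0&0\\0&1/\sqrt2&1/\sqrt2\end{pmatrix}.
$$
These layers send $\alpha u+\beta v$ to $(\alpha,|\beta|/2)$. They merge mirrored points and contribute $\log2$ to (4).

In the following $g\ge\kappa L-2$ layers, interpolate linearly between the Gram matrix of the two new ends and $I_2$. Each intermediate matrix is the Gram matrix of two non-negative vectors in $\mathbb R^2$. Use the linear maps between successive pairs, on which the ReLU has no effect. Their singular values are $1+O(1/g)$, so each contributes
$$
\log\frac{\|W\|_F^2}{2|\det W|}=O(g^{-2})
$$
to (4). The arc is then symmetric again and ready for the next fold. After the last fold, let the interpolation end at the two labels.

This gives $\log\mathcal C\le E+C_0/L$. The normalized Gram matrices stay in compact sets independent of $L$, so the construction lies in $\mathcal U$ for large $R$.

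**Part 2.** Condition (U4) gives $\Psi(y)=O(1/L)$. Lemmas 9 and 11 give $-\Psi(x^3)\ge-\log(\sin\varphi\sin\Phi)$. Lemmas 9 and 10, together with $rr'\le1/4$, give $\Delta_{\ell_j-1}+\Delta_{\ell_j}\ge\log2$. All other $\Delta_l$ are non-negative, so the claim follows from (4).

**Part 3.** Consider a sequence of such points with $L\to\infty$. By Part 2, the bounds for the first layers and for the folds become equalities in the limit. Moreover,
$$
\sum_{l\ge3,\ l\notin\{\ell_j-1,\ell_j\,:\,1\le j\le k\}}\Delta_l\le\frac{C_1}L, \tag{11}
$$
where $C_1$ does not depend on $R$ or $\eta$.

We can pass to limits in blocks of boundedly many layers, even if the widths grow. To see this, apply the conic Carathéodory theorem to the triples $(zz^T,\sigma(z)\sigma(z)^T,|w|^2)$, where $z\in\mathbb R^{m+1}$ lists the pre-activations of the neuron $w$. Boundedly many rescaled neurons then reproduce both Gram matrices and the norm of the layer. Composing the next weight matrix with an isometry between the feature spans preserves its pre-activations and does not increase its norm.

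Pass to a subsequence along which the initial block converges, and so does each fold together with the layer following it. The limits have three properties.

- **(a)** By the equality cases of Lemmas 9 and 11, $x^3$ is isometric to $(Aa(i))_i$, and the distances in (U1) vanish.
- **(b)** Fix $j<k$. By Lemma 12 and (11), $\Pi$ changes by $O(1/L)$ over all the layers $\ell_j<l<\ell_{j+1}$. All limits of their Gram matrices have rank two, by Lemmas 9 and 12. Hence, the limiting chains in these layers are injective linear images of one another.
- **(c)** Each fold acts as in (6). Its output is planar, since the following layer loses no area, so $v_+'=v_-'$. The rows of its first matrix determine $u$. Thus, all its creases lie on one ray in its input layer.

We show by induction that the limiting chains after fold $j<k$ are linear images of $(a(t_j(i)))_i$. For $j=0$, this follows from (a) and (b). Suppose that the input of fold $j$ is $(Ta(t_{j-1}(i)))_i$. Put $t_*=2^{k-j}$, and let $T$ send the unit tangent of the arc at $a(t_*)$ to $\alpha u+\beta v$, where $\beta\ne0$. Up to an isometry, the fold sends $Ta(t_*\pm t)$ to
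$$
\cos(t\varphi)\,Ta(t_*)+\sin(t\varphi)\big(\pm\alpha u+\tfrac12|\beta|v\big).
$$
For $t=t_*/2$, these two points are $(j+1)$-creases. By (b) and (c), they are collinear, so $\alpha=0$. Hence, all mirrored points merge, which completes the induction.

It remains to bound the linear maps independently of $R$. Follow the Gram matrix of the first segment. By Lemma 9, the layers in (11) change it, in the positive semidefinite order, by a total factor of at most
$$
\exp\Big(2\sum_l\sqrt{m\Delta_l}\Big)\le\exp\big(2\sqrt{mC_1}\big).
$$
Each limiting fold changes it by a factor of at most $4$. The first segment is $(Ta(0),Ta(1))$, so the singular values of $T$ are bounded above and below in terms of $k$ and $\kappa$. Choose $R$ larger than these bounds, and then choose $\eta$.

Every subsequential limit in (U2) now belongs to $\mathcal K_j$, so the distances in (U2) tend to zero. By (c), the cosines in (U3) tend to $-1$. The inner products in (U3) have positive limits, because every point of the input arc makes an acute angle with $u$. As the sequence was arbitrary, Part 3 follows. ∎

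### A.7 Proofs of Theorem 4 and Corollary 5

By (3) and Lemma 13,
$$
\rho\exp\frac{E-O(1/L)}{L+1}\le\mathcal L_*\le\rho\exp\frac{E+C_0/L}{L+1}. \tag{12}
$$
Consider a point of $\mathcal U$ with $\mathcal L_{\rm ch}<(1+2/L^2)\mathcal L_*$. For large $L$, it has $\log\mathcal C\le E+(C_0+3)/L$ and $\|y-y^*\|^2\le8\rho<L^{-2}$. Hence, it satisfies (U1)–(U4) strictly, and Lemma 8 gives the trap.

Condition (U4) implies correct classification. By (U2), groups $0$ and $2$ have different features in layer $\ell_k-1$, and therefore in all earlier layers. This proves claim 1. Claim 2 follows from Part 3 of Lemma 13.

The assumption on $\rho$ implies (1). The minimizer in (2) satisfies $|1-y|\le\sqrt{2\rho}<1/L$, so
$$
\rho(1-1/L)^{2/(L+1)}\le\mathcal L_{\rm opt}\le\rho .
$$
Together with (12), this proves claim 3. ∎

For the corollary, take $\kappa=1/(3k+3)$. There are at least $c_nL^k$ admissible schedules consisting of even layers. At the center associated with such a schedule, and for even $l\ge4$, the sum $\Delta_{l-1}+\Delta_l$ is $O(1/L)$ unless $l$ is scheduled. Throughout the trap of any schedule containing $l$, this sum is at least $\log2$. Thus, no center lies in another trap.

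At a center, the features of a layer $l\ge3$ are asymptotically planar unless $l$ is scheduled. In a scheduled layer, their limits span three dimensions, by Lemma 10. This distinction is invariant under permutations of neurons and samples. ∎

### A.8 Proof of Theorem 6

Take $m=2$, and write the post-activation chain in a layer as $(x_-,x_0,x_+)$, with labels $e_1,e_2,e_1$. We do not normalize the weights in this proof. Put $b=|x_0|$ and $u=x_0/b$, and write
$$
x_\pm=s_\pm(g_\pm u+v_\pm),
$$
where $s_\pm>0$, $g_\pm\ge0$, and $v_\pm$ are unit vectors orthogonal to $u$. Define
$$
c=-\langle v_+,v_-\rangle,\quad \xi=1-c,\quad s=\sqrt{s_+s_-},\quad \chi=\frac{g_++g_-}{2\sqrt c},\quad D=\tfrac12|x_+\wedge x_-| .
$$
Let $\mathcal U$ be given by the conditions
$$
\xi_l\le\eta\quad(2\le l\le L-1),\qquad \chi_2\le1+\eta,\qquad \|y-y^*\|\le\zeta,
$$
where $\zeta\ll\eta\ll1$ are absolute constants.

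Non-negativity of the features gives $g_+g_-\ge c$, so $\chi\ge1$. Since $4D^2/s^4=g_+^2+g_-^2+2cg_+g_-+1-c^2$, it also gives
$$
(1-\xi/2)s^2\le D\le\chi s^2. \tag{13}
$$
Set $\gamma=(\sqrt7-1)/3$, so that $3\gamma^2+2\gamma=2$. We track the quantity
$$
\Omega=(bs)^{2-2\gamma}D^{2\gamma-1}.
$$

**The first layer.** In layer $2$, consider the matrix $Z$ with columns
$$
\frac{v_-+\gamma\sqrt c\,u}{\sqrt{1+c}},\qquad\sqrt{1-\gamma^2}\,u,\qquad\frac{v_++\gamma\sqrt c\,u}{\sqrt{1+c}} .
$$
The eigenvalues of $Z^TZ$ are $1$, $1$ and $(1-\gamma^2)\frac{1-c}{1+c}$. For small $\eta$, we have $g_\pm\ge\gamma$. Hence, $Z$ is non-positive wherever the corresponding feature entry vanishes.

Test the nuclear norm of $W_1[h_-/\sqrt2,h_0,h_+/\sqrt2]$ against $Z$. Negative pre-activations only increase the inner product, so
$$
\|W_1\|_F\|h\|\ge\sqrt{1-\gamma^2}\,b+s\sqrt{\frac{2(1+2\gamma c\chi+\gamma^2c^2)}{1+c}} .
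$$
Apply the AM–GM inequality with weights $1-\gamma$ and $\gamma$, and then (13). In the logarithm of the squared bound, the first-order coefficients of $\xi$ and $\chi-1$ are
$$
-\gamma\Big(\frac{2\gamma}{1+\gamma}-\frac12\Big)>-0.12,\qquad \frac{2\gamma^2}{(1+\gamma)^2}-(2\gamma-1)>0.15 .
$$
Thus, with $c_1$ the constant obtained at $\xi=0$ and $\chi=1$,
$$
\|W_1\|_F^2\|h\|^2\ge c_1\Omega_2\,e^{-0.12\xi_2+0.15(\chi_2-1)}. \tag{14}
$$

**The middle layers.** Write a row as $w=pu+q$ with $q\perp u$, and put
$$
t_\pm=q^Tv_\pm,\qquad\delta_\pm=\sigma(g_\pm p+t_\pm)-g_\pm\sigma(p).
$$
Each $\delta_\pm$ lies between $0$ and $t_\pm$. Checking the corners of this box gives
$$
\delta_+^2+\delta_-^2+c(\delta_++\delta_-)^2\le(1+c)|q|^2 .
$$
At the corner $(t_+,t_-)$, the eigenvalues of the quadratic form in $q$ are $1+c$ and $(1-c)(1+2c)\le1+c$.

Sum over the rows, and project orthogonally to the next layer's $x_0$. With primes denoting the next layer, we obtain
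$$
2(s'/s)^2(1+c\xi')\le(1+c)\sum|q|^2,\qquad(b'/b)^2\le\sum p^2 .
$$
Lemma 9 also gives $D'\le D\|W\|_F^2/2$. Hence, for $2\le l\le L-2$,
$$
\frac{\Omega_{l+1}}{\Omega_l}\le\frac{\|W_l\|_F^2}2\Big(\frac{1-\xi_l/2}{1+(1-\xi_l)\xi_{l+1}}\Big)^{1-\gamma}\le\frac{\|W_l\|_F^2}2\,e^{-0.22\xi_l-0.45\xi_{l+1}}. \tag{15}
$$

**The last two layers.** For a row of $W_{L-1}$, put $\delta=\delta_++\delta_-$. Then $|\delta|\le|q|$. If $\delta<0$, then $p>0$ and $\delta_\pm\ge t_\pm$, so $|\delta|\le|t_++t_-|\le\sqrt{2\xi}\,|q|$. Define
$$
d=\sqrt{1-\gamma^2}\,e_1-\gamma e_2,\qquad\mu=\Big(\frac{1-2\xi}{1-2\xi+2\xi\gamma^2}\Big)^{1/2}.
$$
We have $|\mu\sigma(p)e_2+\delta d|\le|w|$. This is immediate for $\delta\ge0$. For $\delta<0$, it follows from $(1-\mu^2)(1-2\xi)=2\xi\gamma^2\mu^2$.

Pairing these vectors with the columns of $W_L$ gives
$$
\|W_L\|_F\|W_{L-1}\|_F\ge(1-O(\zeta))\Big(\frac{\mu+2\gamma\sqrt c}b+\frac{2\sqrt{1-\gamma^2}}s\Big).
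$$
Apply the same weighted AM–GM inequality and (13). The first-order loss in $\xi$ has coefficient
$$
\frac{2(1-\gamma)(\gamma^2+\gamma)}{1+2\gamma}+\gamma-\frac12<0.42 .
$$
Therefore, with $c_2$ the constant obtained at $\xi=\zeta=0$,
$$
\|W_L\|_F^2\|W_{L-1}\|_F^2\ge c_2\Omega_{L-1}^{-1}\,e^{-0.42\xi_{L-1}-O(\zeta)}. \tag{16}
$$

**Conclusion.** Since $L\ge4$, there is at least one middle layer. Combining (14)–(16), with $\mathcal C_*=c_1c_2/16$, gives
$$
\log\mathcal C\ge\log\mathcal C_*+0.03\Big(\sum_{l=2}^{L-1}\xi_l+\chi_2-1\Big)-O(\zeta). \tag{17}
$$

The value $\mathcal C_*$ is attained with $y=y^*$. Take $u,v=(1,\pm1)/\sqrt2$ and $\tau=\gamma/\sqrt{1-\gamma^2}$. Produce $x_0=u$ and $x_\pm=\tau(u\pm v)$ by a factorization that attains the nuclear norm, and use identity middle layers. Let the last two layers compute
$$
x\mapsto\sigma(u^Tx)\,e_2+|v^Tx|\,(e_1/\tau-e_2)
$$
with three neurons whose incoming and outgoing norms agree. The two products of norms are $\tau+\sqrt{1+\tau^2}$ and $1+2/\gamma$. Both weighted AM–GM inequalities are tight, the second because $3\gamma^2+2\gamma=2$.

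If one of the constraints on $\xi_l$ or $\chi_2$ is tight, then (17) gives $\mathcal C\ge e^{0.02\eta}\mathcal C_*$. If $\|y-y^*\|=\zeta$, then the fit term exceeds $2\mathcal L_*$ for small $\rho_0$. By (3), Lemma 8 applies with parameter $0.02\eta/(L+1)$ and gives the trap.

Finally, suppose that $x_+^L=x_-^L$. Each neuron of $W_{L-1}$ is then active on both of these samples or on neither. In the first case, $\delta\le t_++t_-$. In the second, $\delta\le0$. Thus, $|\delta|\le\sqrt{2\eta}\,|q|$ for every neuron.

Fitting the labels now forces $\|W_L\|_F\|W_{L-1}\|_F$ to be at least a constant times both $1/b$ and $1/(s\sqrt\eta)$. This improves (16) by a factor of order $\eta^{-\gamma}$, which is impossible in the trap for small $\eta$. Hence, DNC1 fails in layer $L$, and therefore in every layer. ∎

### A.9 Proof of Theorem 7

Restricting to collapsed inputs, we may take $n=1$ and replace $\lambda_H$ by $\lambda_0=n\lambda_H$. Put $X_l=\sigma(H_l)$ and $G_l=X_l^TX_l$.

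The matrix $W_L$ solves a ridge regression problem, so the output is $G_L(G_L+2\lambda_LI)^{-1}$. Its entries are non-negative, and correct classification makes its determinant positive. Thus, every $X_l$ has rank two.

**The layers after the first.** For $2\le l<L$, moving a row $w$ of $W_l$ toward $\tilde w$ preserves its activations. By (5), this decreases its norm unless $w=\tilde w$. Hence, $W_l=X_{l+1}X_l^\dagger$. It follows that $(X_3,\dots,X_L)$ locally minimizes
$$
\sum_{l=2}^{L-1}\frac{\lambda_l}2\operatorname{tr}(G_l^{-1}G_{l+1})+\frac{\lambda_L}2\operatorname{tr}(G_L+2\lambda_LI)^{-1}
$$
over non-negative matrices. The gradient in $X_l$ is $X_lN_l$, where
$$
N_l=\lambda_{l-1}G_{l-1}^{-1}-\lambda_lG_l^{-1}G_{l+1}G_l^{-1}\quad(l<L),\qquad N_L=\lambda_{L-1}G_{L-1}^{-1}-\lambda_L(G_L+2\lambda_LI)^{-2}.
$$

If $G_l$ is not diagonal, then $X_l$ has a strictly positive row. Rotating this row slightly into the others makes all entries positive and preserves the loss. The new point is still a local minimizer. So $G_l$ can be varied freely, and $N_l=0$.

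If $G_l$ is diagonal, then rescaling the columns shows that $N_l$ has zero diagonal. Adding a small multiple of each column to the other shows that $(N_l)_{12}\ge0$. However, both terms of $N_l$ contribute non-positively to this entry. Hence, $N_l=0$, and the neighboring Gram matrices are diagonal too.

The equations $N_l=0$ express all the $G_l$ as functions of $G_L$, so they commute. Either all of them are diagonal, or none of $G_3,\dots,G_L$ is diagonal.

**The first layer.** Stationarity with $H_2$ fixed balances $W_1$ and $H_1$. Their cost is then $\sqrt{\lambda_0\lambda_1}\,\|H_2\|_*$. As $H_2$ has rank two, nearby matrices have nearby balanced factorizations.

If $H_2\ge0$, this cost is $\sqrt{\lambda_0\lambda_1}\operatorname{tr}G_2^{1/2}$, and the variations above are available for $G_2$.

Otherwise, write $H_2=ZS$ with $S=(H_2^TH_2)^{1/2}$. The gradient $Z$ of the nuclear norm vanishes at every negative entry of $H_2$. A row with a negative entry therefore forces $S_{12}<0$, and the corresponding row of $Z$ is non-negative. The other rows of $Z=H_2S^{-1}$ are non-negative because $S^{-1}$ is entrywise positive. The orthonormal columns of $Z$ thus have disjoint supports, and $X_2=Z\operatorname{diag}(S)$. So $G_2$ is diagonal, its diagonal can be varied freely, and the cost is given by the same formula.

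**The scalar problem.** In a common eigenbasis, the loss is the sum of two copies of
$$
\sqrt{\lambda_0\lambda_1x_2}+\sum_{l=2}^{L-1}\frac{\lambda_lx_{l+1}}{2x_l}+\frac{\lambda_L}{2(x_L+2\lambda_L)},
$$
which is the scalar objective of [4]. All eigenvalues can be varied independently, except possibly when $G_2$ is diagonal and $G_3$ is not. In that case, $G_2$ is a multiple of the identity, and we keep the common value of $x_2$ fixed.

The scalar objective is the loss of a width-one network whose last weight has been optimized. At a positive local minimizer, the regularization terms of its free factors are equal. Such a minimizer is therefore determined by its output $y$, which locally minimizes
$$
\tfrac14(1-y)^2+C y^q
$$
for a constant $C>0$. Here, $q=2/(L+1)$, or $q=2/(L-1)$ in the exceptional case, where $L\ge3$. Since $q\le1$, the derivative is convex, and there is at most one positive local minimizer.

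The two sequences of eigenvalues coincide, which proves DNC2. Each row of $X_{l+1}$ then has at most one non-zero entry. DNC3 follows from $W_l=X_{l+1}X_l^\dagger$ and the ridge formula for $W_L$.

Under (1), Theorem 3 of [4] shows that a global minimizer also satisfies our hypotheses. It has the same scalar solution, and hence the same loss. Finally, $C=\rho/2$ when all factors are free, which gives (2). ∎
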